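# Up to 3/4 with two exceptions: satellite oscillators in dense Kuramoto networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** If each of $n$ identical Kuramoto oscillators has at least $\mu_0n$ neighbors, where $\mu_0=0.6929\ldots$, then sync is the only stable state, and this constant is sharp. We ask what happens when a few oscillators have fewer neighbors than the rest. Suppose that nearly all have degree at least $\mu n$ and that every one has degree at least $\nu n$. For $0.7\le\mu<3/4$ we find the exact threshold in $\nu$, namely $\nu_c(\mu)=\frac5{12}\bigl(2+\mu-\sqrt{\mu^2+4\mu-2}\bigr)$. Below it, two exceptional oscillators can create a stable nonsynchronous state in a large network. Above it, even a small positive fraction cannot. We also find the critical connectivity for subgraphs of the random graph $G(n,p)$, for every fixed $0<p\le0.931$. It equals $3/4$ up to $p=5/6$ and then falls along an explicit curve. The constructions are proved by hand. The matching upper bounds use one computer-assisted theorem of O'Keeffe.

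> **Four equal clusters a quarter turn apart form an equilibrium on networks of connectivity near $3/4$, but it is unstable. O'Keeffe stabilized it by splitting clusters and removing links throughout the network, which lowers the connectivity to $0.6929\ldots$. We show that in a large network two oscillators can bear the whole cost. Each keeps links to almost $5/8$ of the network, and every other oscillator keeps almost $3/4$. The fraction $5/8$ cannot be raised.**

## I. Introduction

On a simple graph with $n$ vertices, the homogeneous Kuramoto model is the gradient flow

$$\dot\theta_u=\sum_{v\sim u}\sin(\theta_v-\theta_u)\qquad\text{of}\qquad V(\theta)=\sum_{uv\in E}\bigl[1-\cos(\theta_u-\theta_v)\bigr].$$

A *stable state* is a local minimum of $V$. It is *strictly stable* if the Hessian is positive definite apart from global rotation.

Taylor [4] showed that a large enough minimum degree leaves sync as the only stable state. Kassabov, Strogatz and Townsend [6] lowered the required degree to $3n/4$. Their argument stops at the four-cluster state $C_4$ of Ref. [5], which Lepsveridze and Zhang [7] then got past. O'Keeffe [1] deformed $C_4$ into stable states with minimum degree approaching $\mu_0n$, where $\mu_0=0.6929077\ldots$. O'Keeffe [2] and Huang [3] have since proved that $\mu_0$ is optimal.

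So the construction of Ref. [1] cannot be improved at every oscillator. We show that it can be improved at all but two, and we find what those two must give up. Put

$$\nu_c(\mu)=\tfrac5{12}\Bigl(2+\mu-\sqrt{\mu^2+4\mu-2}\Bigr).\tag{1}$$

This decreases from $0.6558\ldots$ at $\mu=\mu_0$ to $5/8$ at $\mu=3/4$.

**Theorem 1 (Main result).**

(a) *Let $\mu_0\le\mu<3/4$ and $0<\nu<\nu_c(\mu)$. For every large $n$ there is an $n$-vertex graph with a strictly stable nonsynchronous state, in which two vertices have degree at least $\nu n$ and all the others have degree at least $\mu n$.*

(b) *Let $0.7\le\mu\le3/4$ and $\nu>\nu_c(\mu)$, or let $\mu>3/4$ and $\nu>0$. There is $\varepsilon>0$ such that sync is the only stable state of every $n$-vertex graph with minimum degree at least $\nu n$ and at most $\varepsilon n$ vertices of degree below $\mu n$.*

Table I summarizes the outcome, including one range that we do not settle.

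**Table I.** The threshold in $\nu$ when nearly all degrees are at least $\mu n$.

| range of $\mu$ | threshold | source |
|---|---|---|
| $\mu<\mu_0$ | sync can fail even at $\nu=\mu$ | [1] |
| $\mu_0\le\mu<0.7$ | between $\nu_c(\mu)$ and $\mu_0$ | this work; [2, 3] |
| $0.7\le\mu<3/4$ | exactly $\nu_c(\mu)$ | this work |
| $\mu>3/4$ | $0$ | this work |

The same curve answers a question with no exceptional degrees. Random graphs above the connectivity threshold synchronize [9]. How many links must be deleted at each vertex to spoil this? This is their *local resilience* [10]. For $\Gamma=G(n,p)$, let $\mu_c(\Gamma)\,pn$ be the largest minimum degree of a spanning subgraph that has a stable nonsynchronous state.

**Theorem 2 (Random networks).** *Fix $0<p\le p_1=\nu_c(0.7)/0.7=0.9310\ldots$. As $n\to\infty$, in probability,*

$$\mu_c\bigl(G(n,p)\bigr)\to\begin{cases}3/4,&p\le5/6,\\[1ex] \dfrac{5}{4p+2\sqrt{p(5-2p)}},&5/6\le p\le p_1.\end{cases}\tag{2}$$

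The upper bound $3/4$ already follows from the Laplacian condition-number criterion [11, 12]. The rest of Eq. (2) does not.

The idea is to leave the four clusters whole and place two *satellites* between them. Single oscillators can matter here because $C_4$ has no stiffness of its own. We take the name from Ref. [1], which reports a state with satellite clusters that beats $11/16$. A few vertices with specially arranged neighborhoods are also a known obstruction in resilience problems for spanning subgraphs [13].

The upper bound follows the plan of Lepsveridze and Zhang [7], developed further in Refs. [2, 3, 8]: apply a trial displacement to the clusters, test each outlier separately, and finish with a cubic term. Their Lemma 9 shows that, at equal cluster masses, outliers of degree above $n/\sqrt2$ are destabilizing. Our Lemma 2 lowers this to the sharp value $5n/8$ and allows unequal masses.

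## II. From networks to square states

*Macrostates.* We use the macrostates of Refs. [1, 2], but allow infinitely many phases. A macrostate is a probability measure $\rho$ on the circle together with a symmetric measurable link density $P(\theta,\varphi)\in[0,1]$. It is *linearly stable at degree $\mu$* if, for $\rho$-almost every $\theta$ and every $f\in L^2(\rho)$,

$$\int P(\theta,\varphi)\,d\rho(\varphi)\ge\mu,\qquad F(\theta):=\int P(\theta,\varphi)\sin(\varphi-\theta)\,d\rho(\varphi)=0,$$

$$Q(f):=\iint P(\theta,\varphi)\cos(\varphi-\theta)\,[f(\theta)-f(\varphi)]^2\,d\rho\,d\rho\ge0.$$

We call $F$ the *torque*. A *square state* is a macrostate supported on the corners of one square.

**Theorem A** (O'Keeffe [2, Secs. II–III]; computer-assisted). *Every finitely supported macrostate that is linearly stable at degree $\mu_0$ is a square state.*

Exceptional vertices disappear only in a limit, where the support may be infinite. Appendix A supplies the extension we need.

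**Lemma 1 (Limits).** *Every macrostate that is linearly stable at a degree $\mu>\mu_0$ is a square state.*

*Masses of a square state.* Let such a state have mass $m_j$ at $j\pi/2$, with indices mod 4. Testing $Q$ on the indicator of a corner shows that opposite corners are unlinked. Zero torque then gives all four neighboring pairs the same link mass $\Omega=m_jm_{j+1}P_{j,j+1}$.

If $\Omega=0$, each occupied corner has mass at least $\mu>1/2$, so only one is occupied. If $\Omega>0$, all four are occupied and

$$\tfrac12m_j(\mu-m_j)\le\Omega\le\min_i m_im_{i+1}\qquad\text{for all }j.\tag{3}$$

In that case $\mu\le m_j+2\Omega/m_j\le1-m_{j+2}$. So every mass is at most $1-\mu$, and $\mu\le3/4$.

## III. The satellite states

### A. Anatomy

Take four groups with masses $(m,m,m',m')$, where $m'=\frac12-m$ and $\frac14\le m\le\frac13$. Link each group completely inside, and give neighboring groups the link mass $\Omega=m'^2$. The heavy groups have degree $m+2m'^2/m$. The light groups have degree $3m'$, which is no smaller.

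The heavy degree decreases with $m$. It equals $\mu$ at the smaller root $m_*$ of

$$m_*(\mu-m_*)=2\bigl(\tfrac12-m_*\bigr)^2,\tag{4}$$

and Eq. (1) says that $\nu_c(\mu)=\frac52m_*$.

A satellite with *profile* $q=(q_0,q_1,q_2,q_3)$ is one oscillator with $q_jn$ neighbors in group $j$. It rests at the phase of $x+iy$, where

$$x=q_0-q_2,\qquad y=q_1-q_3,\qquad c=\sqrt{x^2+y^2}.$$

We use two satellites, with mirror-image profiles $q$ and $q'=(q_1,q_0,q_3,q_2)$.

### B. Why satellites help

Rotate group $j$ by $\eta_j$ and let the satellite relax. Up to a constant, its energy is $-n|\sum_jq_ji^je^{i\eta_j}|$. The Hessian at $\eta=0$ is $n$ times

$$T_q(\eta)=\frac1c\sum_{j<k}w_jw_k(\eta_j-\eta_k)^2,\qquad w=\frac1c\,(q_0x,\ q_1y,\ -q_2x,\ -q_3y).$$

In $T_q+T_{q'}$, the coefficients on the four sides of the square have mean $k_s$, and each diagonal has coefficient $-k_d$, where

$$k_s=\frac{x^2y^2}{2c^3},\qquad k_d=\frac{q_0q_2x^2+q_1q_3y^2}{c^3}.$$

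The side coefficients are unequal, but we can equalize them. Shifting group $j$ by $\bar\zeta_j/n$ tilts the links between groups and adds

$$-\Omega\sum_j(\bar\zeta_{j+1}-\bar\zeta_j)(\eta_{j+1}-\eta_j)^2$$

to the form. The four added coefficients can be any numbers with sum zero. Making every side coefficient equal to $k_s$ gives

$$T^*(\eta)=k_s(\eta_0-\eta_1+\eta_2-\eta_3)^2+(k_s-k_d)\bigl[(\eta_0-\eta_2)^2+(\eta_1-\eta_3)^2\bigr].$$

This is positive on nonconstant $\eta$ exactly when

$$x^2y^2>2\,(q_0q_2x^2+q_1q_3y^2).\tag{5}$$

The profile $\alpha(2,2,0,t)$ satisfies Eq. (5) for $0\le t<1$. It fits in the groups when $2\alpha\le m$, so the satellite degree can approach $\frac52m$.

### C. The best possible satellite

No other profile or choice of masses does better. For $a,b>0$ define

$$\kappa=\frac{a^3+b^3}{4ab},\qquad t_0=t_2=\frac{a^2}{2b\kappa},\qquad t_1=t_3=\frac{b^2}{2a\kappa},$$

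so that $t_0+t_1=2$. Put $\mathbf e_0=-\mathbf e_2=(\sqrt{t_1},0)$ and $\mathbf e_1=-\mathbf e_3=(0,\sqrt{t_0})$. The two coordinates of these vectors are the two dipole modes of Ref. [1], suitably weighted.

**Lemma 2 (Satellites).** *Let $q_0,q_2\in[0,a]$ and $q_1,q_3\in[0,b]$, with $\sum_jq_j>a+b+\kappa$. Suppose that $\theta$ is not a multiple of $\pi/2$ and that $\sum_jq_j\sin(\theta-j\pi/2)=0$. Then some $\mathbf y\in\mathbb R^2$ satisfies*

$$\sum_jq_j\cos(\theta-j\pi/2)\,|\mathbf y-\mathbf e_j|^2<0.$$

*Proof.* The balance condition gives $x+iy=ce^{i\theta}$ with $c$ real, here of either sign. The sum equals

$$c|\mathbf y|^2-2\,\mathbf y\cdot\mathbf v+t_1x\cos\theta+t_0y\sin\theta,$$

where $\mathbf v=\bigl(\sqrt{t_1}(q_0+q_2)\cos\theta,\ \sqrt{t_0}(q_1+q_3)\sin\theta\bigr)\ne0$. If $c\le0$, it is unbounded below. If $c>0$, then $xy\neq0$ and its minimum is

$$\frac{2x^2y^2}{c^3}\Bigl[1-\frac{2t_1q_0q_2}{y^2}-\frac{2t_0q_1q_3}{x^2}\Bigr]\le\frac{2x^2y^2}{c^3\kappa}\Bigl[\kappa-\frac{q_0q_2}a-\frac{q_1q_3}b\Bigr],$$

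because $|x|\le a$ and $|y|\le b$. From $(a-q_0)(a-q_2)\ge0$ we get $q_0q_2/a\ge q_0+q_2-a$. Likewise $q_1q_3/b\ge q_1+q_3-b$. So the last bracket is negative. ∎

Splitting the groups as in Ref. [1] is a second source of stiffness, and it might cooperate with the satellites. The next lemma will show that the same trial displacement defeats both.

Given masses $m_j$, take $a=\max(m_0,m_2)$ and $b=\max(m_1,m_3)$. Write $M_j=a$ for even $j$ and $M_j=b$ for odd $j$, and set

$$\beta_j(\lambda)=\frac{t_j(\lambda-M_j)}{M_j},\qquad \Delta_j(\lambda)=\frac{t_j(\lambda-M_j)^2}{M_j}-2M_j,$$

$$r_j=\frac{0.7-m_j}2,\qquad \Lambda_j^2=(m_{j+1}-r_j)(m_j-r_{j+1}),\qquad \Lambda^2=\sum_j\Lambda_j^2 .$$

**Lemma 3 (Masses).** *Let $0.7\le\mu\le3/4$, and let positive masses with sum one satisfy Eq. (3). Then:*

(i) *$a+b+\kappa\le\nu_c(\mu)$;*

(ii) *$\Delta_j(\lambda)>0$ whenever $\lambda>a+b+\kappa$;*

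(iii) *$\Delta_0\Delta_1>(\beta_0+\beta_1)^2\Lambda^2$ at $\lambda=0.7$.*

The proof is in Appendix B.

## IV. Proof of the main result

We prove both bounds inside a host graph of density $p$. The complete graph is the case $p=1$.

### A. From satellite states to networks

Two satellites supply a stiffness of order $n$, against cubic terms of order $n^2$. An imbalance of a single link between groups could therefore destroy the state. We use Kronecker's theorem to balance the groups to within a small fraction of one link.

**Proposition 1.** *Fix $p\in(0,1]$, $\mu\in[\mu_0,3/4)$ and $0<\nu<\nu_c(\mu)$, with $\nu\le3p/4$. With probability tending to one, $G(n,p)$ has a spanning subgraph with a strictly stable nonsynchronous state, in which two vertices have degree at least $\nu n$ and the others have degree at least $\mu pn$.*

*Proof.* Choose $m\in(\frac14,m_*)$ and $\alpha$ with $\nu/5<\alpha<\min(m/2,\,p/6)$.

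**Step 1: groups and satellites.** Fix two vertices $s,s'$ and reveal their neighbors. We form groups $V_0,\dots,V_3$ of masses $(m,m,m',m')$ from the other vertices. In this step, sizes are fractions of $n$, up to $o(1)$.

Let $\ell=\min(p^2,4\alpha)$. Take $\ell$ common neighbors of $s$ and $s'$, and $4\alpha-\ell$ private neighbors of each. Divide each of these three sets evenly between $V_0$ and $V_1$. They fit, since

$$8\alpha-\ell\le\max\bigl(4\alpha,\ \tfrac43p-p^2\bigr)<2m.$$

Each satellite still has $p-4\alpha>2\alpha$ unplaced neighbors. Put $\alpha$ neighbors of $s$ in $V_3$ and $\alpha$ neighbors of $s'$ in $V_2$. Give each satellite a small positive fraction of neighbors in its remaining group, and fill up the groups arbitrarily.

By Sec. III B, there is now a nonempty open set of profiles $q$ that satisfy Eq. (5), have $\sum_jq_j>\nu$, and can be realized along with $q'$ by deleting links. For these profiles let

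$$v=\frac{\partial}{\partial q_0}\,\frac{(-q_0y,\ q_1x,\ q_2y,\ -q_3x)}{c},\qquad (v_1,v_2,v_3)=\frac{(q_1y^2,\ -q_2xy,\ -q_3y^2)}{c^3}.$$

The analytic functions $1,v_1,v_2,v_3$ of $q$ are linearly independent. Their values are therefore rationally independent for almost every $q$. Fix such a $q$. Keep $\lfloor q_jn\rfloor$ links from $s$ to $V_j$ and $\lfloor q'_jn\rfloor$ links from $s'$ to $V_j$, and no other links at $s$ or $s'$.

**Step 2: the other links.** Reveal the rest of the graph. Keep all links inside groups and none between opposite groups. Keep each link between $V_j$ and $V_{j+1}$ with probability $\Omega/(m_jm_{j+1})$, where $\Omega=m'^2$, and direct it toward $V_{j+1}$. By Chernoff's bound, the following hold with high probability for some constant $c_1>0$.

- Each vertex of $V_j$ has $pm_jn+O(n^{0.6})$ neighbors in $V_j$, and in- and out-degrees $p\Omega n/m_j+O(n^{0.6})$.
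- Any two vertices of a group have at least $c_1n$ common neighbors in that group.
- From any vertex to any vertex of the opposite group there are at least $c_1n$ directed paths of length two.

Let $z$ be any bounded integer vector on $\bigcup_jV_j$ with sum zero. We claim that deleting $o(n)$ directed links at each vertex can make $\mathrm{in}(u)-\mathrm{out}(u)=z_u$ for all $u$.

Deleting a directed path transfers one unit of imbalance between its ends, so $O(n^{1.6})$ paths suffice. Choose them greedily, with at most five links each, avoiding any inner vertex already used $n^{0.8}$ times. At every stage $O(n^{0.8})$ vertices are forbidden and each vertex has lost $O(n^{0.8})$ links. The first and third properties therefore always supply the next path. This proves the claim.

After these deletions, all degrees in the groups still exceed $\mu pn$, because $m<m_*$.

**Step 3: an approximate equilibrium.** Write $\theta_u=j\pi/2+\xi_u$ on $V_j$ and minimize over the two satellite phases. Up to a constant, the energy becomes

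$$U(\xi)=\sum_{uv\text{ inside groups}}[1-\cos(\xi_u-\xi_v)]+\sum_{u\to v}\sin(\xi_v-\xi_u)-\Bigl|\sum_{v\sim s}e^{i\theta_v}\Bigr|-\Bigl|\sum_{v\sim s'}e^{i\theta_v}\Bigr|.$$

Its gradient at zero is $g=z+f$. The satellite part $f$ has sum zero and $\|f\|_\infty\le2$. Choose $z$ with $\|z\|_\infty\le3$ so that the four group sums of $g$ are $O(1)$.

Let $L$ be the Laplacian of the links inside groups, and $L^+$ its pseudoinverse. If a vector $\xi$ has its maximum and minimum over a group at $u$ and $v$, their common neighbors give

$$(L\xi)_u-(L\xi)_v\ge c_1n(\xi_u-\xi_v).$$

So $L^+$ has norm $O(1/n)$ on $\ell^\infty$, and by symmetry also on $\ell^1$ and $\ell^2$.

Define $R$ by

$$\nabla U(\zeta/n)=g+\frac{L\zeta+R(\zeta)}{n}.$$

For bounded $\|\zeta\|_\infty$, the symmetric matrix $DR=\nabla^2U-L$ has absolute row sums $O(1)$. Indeed, each directed link contributes $O(1/n)$ and each inside link $O(1/n^2)$. Each satellite contributes $O(1)$ on the diagonal and $O(1/n)$ off it.

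Let $\bar\zeta_j$ be the group means of $\zeta$. The in- and out-degrees are constant on groups up to $o(n)$. So for a vector equal to $\eta_j$ on $V_j$, which we also call $\eta$,

$$\tfrac1n\eta^{\mathsf T}\nabla^2U(\zeta/n)\,\eta=(T_q+T_{q'})(\eta)-p\Omega\sum_j(\bar\zeta_{j+1}-\bar\zeta_j)(\eta_{j+1}-\eta_j)^2+o(1)|\eta|^2.\tag{6}$$

Here $|\eta|$ is the norm in $\mathbb R^4$. Fix group means $\bar\zeta$ that turn the right side into $T^*(\eta)+o(1)|\eta|^2$, and set

$$\zeta^0=\bar\zeta-nL^+g.$$

This vector is bounded. The four group sums $\Phi_j$ of $\nabla U(\zeta^0/n)$ are $O(1)$ and add up to zero.

**Step 4: tuning.** We make $\Phi=o(1)$. By Taylor expansion, $\Phi_j$ equals the sum of $g$ over $V_j$, plus $o(1)$, plus a fixed linear combination of the quantities

$$\frac1{n^2}\sum_{u\to v,\ u\in V_i}(\zeta^0_u-\zeta^0_v)^2,\qquad\frac1n\sum_{u\in V_i,\ u\sim s}\zeta^0_u,\qquad\frac1n\sum_{u\in V_i,\ u\sim s'}\zeta^0_u.\tag{7}$$

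Delete a bounded number $k$ of links from $s$ to $V_0$. Change $z$ by $\pm1$ at boundedly many vertices, keeping its sum zero, and redo the deletions of Step 2.

This changes $g$, and hence $\zeta^0$, by $O(1)$ in $\ell^1$. It changes $o(n^2)$ directed links. So the quantities (7) move by $o(1)$. The group sums of $g$ move by $-kv+o(1)$, plus an integer vector of our choice with sum zero.

By Kronecker's theorem, for each $\varepsilon>0$ finitely many of the multiples $k(v_1,v_2,v_3)$, $k\ge0$, are $\varepsilon$-dense in $\mathbb R^3/\mathbb Z^3$. We can therefore achieve $|\Phi|=O(\varepsilon)+o(1)$, while $\|g\|_\infty\le6$ whatever $\varepsilon$ is. Letting $\varepsilon\to0$ slowly gives $\Phi=o(1)$.

**Step 5: an exact equilibrium.** Let $\eta$ be constant on groups, with $|\eta|\le1$. The map $w\mapsto-L^+R(\zeta^0+\eta+w)$ contracts the unit ball of $\ell^\infty$. Its fixed point $w(\eta)$ is $O(1/n)$ and depends continuously on $\eta$.

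At $\zeta=\zeta^0+\eta+w(\eta)$ the gradient is constant on each group. By Eq. (6), its group sums are

$$T^*\eta+O(|\eta|^2)+o(1),$$

where $T^*$ now denotes the matrix of the form. This matrix is invertible on vectors with sum zero. Brouwer's theorem gives $\eta=o(1)$ at which the group sums vanish, and so the whole gradient vanishes.

Split any displacement, modulo rotation, into a part $\eta'$ that is constant on groups with $\sum_j\eta'_j=0$, and a part $w'$ with zero group means. At our equilibrium, the Hessian on this displacement is at least

$$c_2n|\eta'|^2-C\sqrt n\,|\eta'|\,\|w'\|_2+(c_2n-C)\|w'\|_2^2$$

for constants $c_2,C>0$. This is positive definite for large $n$. Each satellite sits at a nondegenerate minimum of its own energy, so the full state is strictly stable. It occupies four corners, so it is not sync. ∎

### B. Above the curve, sync wins

**Proposition 2.** *Fix $p\in(0,1]$, and fix $\mu,\nu$ as in Theorem 1(b). Let $\Gamma_n$ be graphs with adjacency matrices satisfying $\|A_{\Gamma_n}-p\mathbf 1\mathbf 1^{\mathsf T}\|=o(n)$ in operator norm. Let $H_n$ be spanning subgraphs with minimum degree at least $\nu n$, in which all but $o(n)$ vertices have degree at least $\mu pn$. For large $n$, sync is the only stable state of $H_n$.*

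*Proof.* Suppose that a subsequence carries nonsynchronous stable states $\theta$.

**Step 1: the limit.** Along a further subsequence, the measures

$$\frac1n\sum_u\delta_{\theta_u}\qquad\text{and}\qquad\frac1{pn^2}\sum_{(u,v):\,u\sim v}\delta_{(\theta_u,\theta_v)}$$

converge weakly. Call the first limit $\rho$. The spectral hypothesis shows that the second is at most $\rho\otimes\rho$, so it has a density $P\le1$.

The degree, torque and Hessian conditions pass to the limit against continuous test functions, and then extend by density. By Lemma 1, $(\rho,P)$ is a square state. Rotate its corners to $j\pi/2$.

Suppose that only one corner is occupied, say $0$. At every vertex $\sum_{v\sim u}e^{i\theta_v}=\deg u+o(n)$, and stability makes this sum a nonnegative multiple of $e^{i\theta_u}$. So all phases are $o(1)$. Equilibrium at a largest phase then shows that each component is in sync. A component $C$ has at least $\nu n$ vertices, and its degree sum gives

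$$\mu pn(|C|-o(n))\le p|C|^2+o(n)|C|.$$

Thus $|C|>n/2$, the graph is connected, and the state is sync. This is a contradiction.

So the masses satisfy Eq. (3). In particular $\mu\le3/4$, and Lemma 3(i) gives $\nu>a+b+\kappa$.

**Step 2: three kinds of vertices.** Assign each vertex to a nearest corner, and write $\theta_u=j\pi/2+\sigma_u$ for $u\in V_j$. Call $u\in V_j$ *regular* if

- $\sigma_u=o(1)$ and $\deg u\ge\mu pn$;
- it has $(pm_i+o(1))n$ neighbors in the host graph in each $V_i$;
- it has $o(n)$ neighbors in $H_n$ in $V_{j+2}$.

If the tolerances tend to zero slowly enough, all but $o(n)$ vertices are regular. Fix a small constant $\tau>0$. Call each remaining vertex *near* if $|\sigma_u|\le\tau$ and *far* otherwise.

Keeping these classes fixed, rotate by $o(1)$ so that the regular offsets in $V_0\cup V_2$ sum to zero.

At a regular vertex of $V_j$, equilibrium makes the degrees into $V_{j-1}$ and $V_{j+1}$ agree up to $o(n)$. Since $\mu\ge0.7$, each is at least $(r_j-o(1))pn$. So at most $(m_{j\pm1}-r_j+o(1))pn$ of its host links to $V_{j\pm1}$ are missing.

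**Step 3: the trial displacement.** For $u\in V_j$, put $\beta_u=\beta_j(0.7)$ if $u$ is regular and $\beta_u=\beta_j(\nu)$ if $u$ is near. In both cases set

$$\mathbf y_u=\mathbf e_j+\frac{\beta_u\sigma_u}{t_j}\,\mathbf e_{j+1},\qquad\tilde\sigma_u=\sigma_u.$$

For far vertices set $\tilde\sigma_u=0$; their bounded vectors $\mathbf y_u$ are chosen below. Let

$$K_{uv}=\cos(\theta_v-\theta_u)\,|\mathbf y_v-\mathbf y_u|^2+2(\tilde\sigma_v-\tilde\sigma_u)\sin(\theta_v-\theta_u).$$

The first terms sum to two values of the Hessian, and the second terms sum to zero by equilibrium. Hence

$$\sum_{uv\in E(H_n)}K_{uv}\ge0.\tag{8}$$

If $u\in V_j$ and neither end is far, Taylor expansion gives

$$K_{uv}=\begin{cases}2(\sigma_v-\sigma_u)^2+(\beta_v\sigma_v-\beta_u\sigma_u)^2/t_j+O(|\sigma_u|^3+|\sigma_v|^3),&v\in V_j,\\ -2(\sigma_v-\sigma_u)(\beta_v\sigma_v-\beta_u\sigma_u)+O(|\sigma_u|^3+|\sigma_v|^3),&v\in V_{j\pm1},\\ -4t_{j+1}+O(\tau),&v\in V_{j+2}.\end{cases}$$

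**Step 4: three estimates.** Let $S_j$ and $Z_j$ be the sums of $\sigma_u^2$ and $\sigma_u$ over the regular vertices of $V_j$. Put $S=\sum_jS_j$, and let $S'$ be the sum of $\sigma_u^2$ over near vertices. Below, $c_3>0$ is a small constant.

*Links between regular vertices.* Here $\beta_j$ and $\Delta_j$ are evaluated at $0.7$, and the Taylor errors total $o(nS)$. Links between opposite groups contribute negatively, so we discard them.

Inside $V_j$, the sum of $(\sigma_u-\sigma_v)^2$ is at most the same sum over host links, which is at most $(pm_j+o(1))nS_j$. So the total coefficient of $pnS_j$ is, up to $o(1)$, at most

$$(2+\beta_j^2/t_j)m_j-4\beta_jr_j\le-\Delta_j.$$

There remain the mixed terms $2(\beta_0+\beta_1)\sigma_u\sigma_v$ between neighboring groups. Write their sum as a sum over host links minus a sum over missing links. A bipartite graph with degrees at most $d$ and $d'$ on its two sides has norm at most $\sqrt{dd'}$. Between $V_j$ and $V_{j+1}$, therefore,

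$$\sum\sigma_u\sigma_v\le pZ_jZ_{j+1}+pn\Lambda_j\sqrt{S_jS_{j+1}}+o(nS).$$

Our rotation makes $\sum_jZ_jZ_{j+1}=(Z_0+Z_2)(Z_1+Z_3)=0$. Put $S_e=S_0+S_2$ and $S_o=S_1+S_3$. By Cauchy–Schwarz and Lemma 3, these links contribute at most

$$-pn\Bigl[\Delta_0S_e+\Delta_1S_o-2(\beta_0+\beta_1)\Lambda\sqrt{S_eS_o}\Bigr]+o(nS)\le-c_3nS.$$

*Other links with no far end.* Let $u\in V_j$ be near. It has at least $(\nu-o(1))n$ regular neighbors, of which at most $(M_j+o(1))n$ lie in $V_j$. For small $\tau$, a link to the opposite group has $K_{uv}\le-2\beta_u\sigma_u^2$. So the links from $u$ to regular vertices contribute at most

$$n\sigma_u^2\Bigl[(2+\beta_u^2/t_j)M_j-2\beta_u(\nu-M_j)+O(\tau)\Bigr]+O\bigl(|\sigma_u|\sqrt{nS}+S\bigr).$$

The bracket is $-\Delta_j(\nu)+O(\tau)$. By Lemma 3(ii), we can fix $\tau$ so that it is negative.

There are only $o(n)$ near vertices. So the last error term, summed over them, is $o(n)(S+S')$, and the links between near vertices contribute at most $o(n)S'$. The total is at most $-c_3nS'+o(n)(S+S')$.

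*Links with a far end.* Consider the pairs $(\theta,q)$ such that $0\le q_j\le m_j$, $\sum_jq_j\ge\nu$, the torque vanishes, and $\theta$ is at least $\tau$ from every corner. They form a compact set. The phases and profiles of the far vertices approach this set uniformly.

By Lemma 2 and a finite cover, each far vertex $u$ can be given a bounded $\mathbf y_u$ for which its links to regular vertices contribute at most $-2c_3n$. Its $o(n)$ other links contribute $o(n)$.

**Step 5: the exact square.** The three estimates and Eq. (8) force $S=S'=0$ and leave no far vertices. Every phase is thus exactly at a corner.

As in Sec. II, opposite groups are then unlinked, and each neighboring pair shares the same number $N>0$ of links. We finish with the cubic argument of Refs. [2, 7]. Rotating $V_j$ by $jt$, for $j=0,1,2,3$, changes the energy by

$$N(3\sin t-\sin3t)=4N\sin^3t.$$

This is negative for small $t<0$, so $\theta$ is not a local minimum. ∎

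### C. Conclusion

*Proof of Theorem 1.* Part (a) is Proposition 1 with $p=1$.

If part (b) failed, there would be counterexamples with $\varepsilon\to0$. Each has a vertex of degree below $\mu n$, since minimum degree $\mu_0n$ forces sync [2, 3]. So their orders tend to infinity. This contradicts Proposition 2 with complete hosts. ∎

*Proof of Theorem 2.* The right side of Eq. (2) is the supremum of those $\mu<3/4$ with $\mu p<\nu_c(\mu)$. For $p\ge5/6$, this follows by solving Eq. (4) together with $\mu p=\frac52m_*$. The supremum is at least $0.7$ when $p\le p_1$.

For $\mu$ just below it, apply Proposition 1 with $\nu=\mu p$. For $\mu$ above it, apply Proposition 2 with $\nu=\mu p$. Its spectral hypothesis holds for $G(n,p)$ with high probability. ∎

## V. Discussion

*Why two, and why $5/6$?* Each optimal satellite stiffens one dipole mode and softens the other. A mirror pair can stiffen both, and Theorem 1 shows that further satellites gain nothing when $0.7\le\mu<3/4$. In a random host we may arrange the groups around the neighborhoods of the two satellites. Their degree is then limited by $5n/8$, while the other degrees are limited by $3pn/4$. These limits cross at $p=5/6$.

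*Dynamics.* Only the last step of Proposition 2 uses more than a positive semidefinite Hessian. Equilibria with a negative direction attract a null set (see Ref. [2, Sec. IV A]), and so do the nonsynchronous square equilibria of a connected graph [3]. So in Theorem 1(b) we may also conclude that almost every initial condition synchronizes.

*The remaining range.* We have not proved that Eq. (1) is sharp for $\mu_0<\mu<0.7$. There the split states of Ref. [1] are close to stable, and a sharper version of Lemma 3 would be needed.

> **Conjecture.** Theorem 1(b) holds for every $\mu\in(\mu_0,3/4]$ and $\nu>\nu_c(\mu)$.

## Methods

The only computer-assisted inputs are the results cited from Refs. [2, 3], and Proposition 1 does not use them. The decimal inequalities of Appendix B can be checked by hand. We prove that the networks exist for large $n$, but we have not simulated them.

## Appendix A: Proof of Lemma 1

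By Theorem A, we may suppose that the support $\Sigma$ of $\rho$ is infinite. We will build a finite macrostate that contradicts Theorem A. Rounding the phases spoils stability slightly, so we first find a structure that can repair it.

### 1. Finding a ring

A *ring* is a cyclically ordered list $\varphi_1,\dots,\varphi_k\in\Sigma$ whose steps $\delta_i\in(0,\pi)$ sum to $2\pi$. Giving step $i$ the weight $1/\sin\delta_i$ balances all torques and produces the form

$$\sum_i\cot\delta_i\,(f_{i+1}-f_i)^2.$$

Call the ring *stiff* if this form is positive for all nonconstant $f$. Call a gap of $\Sigma$ *wide* if its length is at least $\pi/2$. We claim that one of the following holds.

**(I)** There is a stiff ring. In this case put $I=\Sigma$.

**(II)** After a rotation, $\Sigma=I\cup\{3\pi/2\}$, where $I\subset[0,\pi]$ has no wide gap inside it. The points $0,\pi,3\pi/2$ are atoms, and the only points of $I$ linked to $3\pi/2$ are $0$ and $\pi$.

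*No wide gap.* There is a ring with all steps below $\pi/2$, and it is stiff.

*One wide gap.* Lift $\Sigma$ to $[0,\Theta]$, with $0,\Theta\in\Sigma$ and $\Theta\le3\pi/2$. For $\theta<\varphi$ in $\Sigma$, let $\delta=\varphi-\theta$. Let $r\ge\delta$ be the infimum of $\sum\tan\delta_i$ over increasing chains in $\Sigma$ from $\theta$ to $\varphi$ with steps below $\pi/2$.

The tangent is strictly superadditive, so refining a chain lowers its sum. Hence $r=R(\varphi)-R(\theta)$ for a bounded increasing function $R$.

Suppose that some pair has $\delta>\pi$ and $r\cot\delta<1$. Close a nearly optimal chain with a step of length $2\pi-\delta$. By Cauchy–Schwarz, the resulting ring is stiff.

Suppose instead that no such pair exists. Then $r(r\cos\delta-\sin\delta)\le0$ for every pair. Equality requires either consecutive points of $\Sigma$, or $\delta>\pi$ and $r=\tan\delta$. The latter can occur only for the pair $(0,\Theta)$: otherwise superadditivity would give $r\cot\delta<1$ for that pair.

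The integral of $r(r\cos\delta-\sin\delta)$ against the links equals $Q(R)\ge0$, because the torques vanish. So almost every point is linked only to itself and its at most two cyclic neighbors. By the degree bound, one of these three points is an atom of mass at least $\mu/3$. This makes $\Sigma$ finite, a contradiction.

*At least two wide gaps.* These gaps cut $\Sigma$ into at most four pieces. Let $I$ be an infinite piece and $J=\Sigma\setminus I$. Links between $I$ and $J$ have nonpositive cosine. Since $Q(\mathbf 1_I)\ge0$, they can only join the two ends of a gap of length exactly $\pi/2$.

The points of $I$ other than its ends have positive total mass, and all their neighbors lie in $I$. Hence $\rho(J)\le1-\mu$, and almost every point of $J$ must be linked to $I$. So $J$ has one or two points.

If it had two, each end of $I$ would have mass at least $\mu-\rho(J)$. The total mass would then be at least $2\mu-\rho(J)\ge3\mu-1>1$. So $J$ is a single atom, and zero torque links it to both ends of $I$. This is case (II).

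In case (II), take a ring through the three atoms whose steps inside $I$ are below $\pi/2$. Its form ignores the value at $3\pi/2$, and is positive unless $f$ is constant on the other ring points. In both cases, label the ring so that $\varphi_1\in I$.

### 2. Rounding and repair

Fix small disjoint arcs $B_i$ about the ring points, so that moving each point within its arc keeps the form uniformly positive. In case (II) the three atoms are held fixed.

In case (I), cut the circle into cells of length at most $h$, refining the arcs $B_i$. Collapse each cell to one of its points, and average $P$ over pairs of cells.

In case (II), collapse $[0,h]$ to $0$ and $[\pi-h,\pi]$ to $\pi$, keep the atom $3\pi/2$, and use cells of length at most $h^2$ elsewhere. These three clusters serve as the sets $B_i$ for the three atoms.

The resulting finite macrostate has degree at least $\mu$ and torques $O(h)$. It also satisfies

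$$Q(f)\ge-O(h)\operatorname{Var}_I(f).$$

In case (II) the torque at $3\pi/2$ is zero. The torques strictly between $0$ and $\pi$ are $o(h)$, because $\rho\bigl((0,h]\cup[\pi-h,\pi)\bigr)\to0$.

Fix a small $\gamma>0$. Draw independent clusters, by mass: $\psi_0$ from $I$ and $\psi_i$ from $B_i$. Put $\phi=-\rho(I)F(\psi_0)/\gamma$, which has modulus at most one for small $h$. We build a weighted network on these points.

First link $\psi_0$ to the ring points in $I$, with bounded weights $w_i\ge0$ such that

$$\sum_iw_ie^{i\psi_i}=(1+i\phi)e^{i\psi_0}.$$

In case (I) this is possible because the ring surrounds the origin. In case (II) it is possible for $\psi_0\in[h,\pi-h]$, because $\phi=o(h)$ keeps the right side in the upper half-plane. These links exert torque $\phi$ on $\psi_0$, and their cosine weights sum to one.

Next give the $i$th step of the drawn ring the weight $(M+\ell_i)/\sin\delta_i$. Choose the bounded numbers $\ell_i$ so that the net torque is $-\phi$ at $\psi_1$ and zero at the other ring points. If $\psi_0\in\{0,\pi\}$ in case (II), then $\psi_0$ is itself a ring point. We then omit the $w_i$ and supply its torque $\phi$ through the $\ell_i$ as well.

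For a large constant $M$, all weights are nonnegative. The form of this network is at least

$$\tfrac12(f_0-f_1)^2+(c_4M-C)\sum_{i\ge1,\ \psi_i\in I}(f_i-f_1)^2\ \ge\ \tfrac12(f_0-f_1)^2,$$

where $c_4,C>0$ do not depend on $h$ or $\gamma$.

Add $\gamma$ times the expected weights to the link masses of the finite macrostate. This has three effects.

- The torques cancel exactly. The terms at $\psi_0$ remove $F$, and those at $\psi_1$ average to zero because $F$ has mean zero on $I$.
- $Q$ gains at least a constant times $\gamma\operatorname{Var}_I(f)$, so $Q\ge0$ for small $h$.
- By independence of the draws, each density rises by at most $C'\gamma$, with $C'$ independent of $h$ and $\gamma$.

Divide all densities by $1+C'\gamma$. Choose $\gamma$ so that $\mu/(1+C'\gamma)>\mu_0$, and then choose $h$ small. The result is finite, is linearly stable at degree $\mu_0$, and has more than four phases. This contradicts Theorem A. ∎

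## Appendix B: Proof of Lemma 3

By symmetry take $a\ge b$, and write $a=\bar m+k$ and $b=\bar m-k$. Since $\bar m\ge\frac14$ and $a\le1-\mu\le0.3$, we have $k\le0.05$ and $ab\ge0.06$. Also

$$\kappa=\frac{\bar m}2+\frac{2\bar mk^2}{\bar m^2-k^2}\le\frac{\bar m}2+\frac{25}3k^2.$$

For $0.7\le\mu\le3/4$ we have $\frac14\le m_*\le0.2608$ and $\mu-2m_*\ge0.178$.

**(i)** Put $d=m_*-\bar m$. Since $a+b+\kappa\le\frac52\bar m+\frac{25}3k^2$, it suffices to prove

$$d\ge\tfrac{10}3k^2.\tag{B1}$$

The two remaining groups are neighbors. Their masses have mean $\frac12-\bar m$, and one of them is at most $b$. So Eq. (3) gives

$$a(\mu-a)\le2\bigl(\tfrac12-\bar m\bigr)^2-2\bigl(\tfrac12-\bar m-b\bigr)_+^2,$$

where $t_+=\max(t,0)$. The left side is at least $\bar m(\mu-\bar m)$, so comparison with Eq. (4) gives $0\le d\le0.0108$.

If $d\ge k$, then Eq. (B1) is immediate. Otherwise, subtract Eq. (4) and use $2(1-\bar m-m_*)\le1$. This gives

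$$d\ge(k-d)(0.178-k+d)+2(k+2d-0.0216)_+^2,$$

or equivalently

$$d\,(1.178-2k+d)\ge k(0.178-k)+2(k+2d-0.0216)_+^2.$$

If $k\le0.036$, then $d\ge0.142k/1.178\ge0.12k\ge\frac{10}3k^2$.

If $0.036\le k\le0.05$, the factor on the left is at most $1.117$, so $d\ge0.11k$. Substituting this bound gives

$$1.117\bigl(d-\tfrac{10}3k^2\bigr)\ge0.178k-4.73k^2+2(1.22k-0.0216)^2.$$

The right side is concave, and positive at both $k=0.036$ and $k=0.05$. This proves Eq. (B1).

**(ii)** Put $\omega=\lambda-a-b-\kappa>0$. Then

$$\Delta_0=\frac a{2b\kappa}\bigl[(b-\kappa+\omega)^2+4\kappa\omega\bigr],\qquad\Delta_1=\frac b{2a\kappa}\bigl[(a-\kappa+\omega)^2+4\kappa\omega\bigr],$$

and both are positive.

**(iii)** Take $\lambda=0.7$, so that $\omega>0$ by (i). Cauchy–Schwarz applied to the two brackets gives $\sqrt{\Delta_0\Delta_1}/(\beta_0+\beta_1)\ge N/D$, where

$$N=(a-\kappa+\omega)(b-\kappa+\omega)+4\kappa\omega=(0.7-\bar m)^2-4\bar m\kappa-k^2,$$

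$$D=\frac{a(0.7-a)}b+\frac{b(0.7-b)}a=2(0.7-\bar m)+\frac{4k^2(0.7-2\bar m)}{ab}\le0.9+\tfrac{40}3k^2.$$

We have $4\bar m\kappa\le2\bar m^2+\frac{25}3k^2$. The function $(0.7-t)^2-2t^2$ exceeds $0.0568$ at $t=0.2608$, and has slope at most $-1.9$ for $t\ge\frac14$. By Eq. (B1), $\bar m\le0.2608-\frac{10}3k^2$. Therefore

$$N\ge0.0568-3k^2,\qquad \frac ND\ge0.063-4.3k^2,\qquad\Bigl(\frac ND\Bigr)^2\ge0.0039-0.55k^2.$$

To bound $\Lambda$, write the even masses as $\frac14+h\pm u$ and the odd masses as $\frac14-h\pm v$, with $u,v\ge0$. Expanding the definition gives

$$\Lambda^2=0.05^2+2u^2+2v^2-h^2.$$

Here $u+v=2\bar m-\frac12\le0.0216$, and $h=k-\frac12(u-v)\ge k-0.011$. Hence

$$\Lambda^2\le0.00344-(k-0.011)_+^2.$$

Finally, $0.55k^2-(k-0.011)_+^2\le0.00015$ for all $k\ge0$. So $(N/D)^2-\Lambda^2\ge0.0003>0$. ∎
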